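# Reward Learning with Nonlinear Policies: Minimax Scaling Laws and the Value of Adaptive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

How many evaluations are needed to learn a reward well enough to optimize it, when the reward and the policy are both nonparametric? Does it pay to choose the evaluations adaptively? We answer both questions for policies that map $d$-dimensional contexts to $m$-dimensional actions. The reward lies in a Matérn RKHS, and a query returns one noisy score for an entire policy. Any policy may be queried, and the output must lie in a given class with metric entropy $O(\delta^{-p})$. For all dimensions, all reward smoothness levels and all $p>0$, we determine the worst-case passive and adaptive query complexities up to logarithmic factors. This gives an exact criterion for when adaptivity improves the exponent. For $p\le2$, it does so if and only if $d<p+\max\{p,m\}$. The improvement occurs already for classical policy classes. Scalar Lipschitz policies with a Laplace-kernel reward need $\tilde\Theta(\epsilon^{-5})$ passive queries but only $\tilde\Theta(\epsilon^{-4})$ adaptive ones, the same number as affine policies.

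## 1 Introduction

A reward model is fitted to expensive judgments and then handed to a policy optimizer. The number of judgments needed should depend on both models. A richer reward has more to be learned, and a richer policy class is better at exploiting estimation errors. Bhatia, Guo and Steinhardt (2023) formalized this as a *doubly nonparametric bandit* problem and asked for its scaling laws. One motivation was the observation of Christiano et al. (2017) that random queries can do as well as adaptive ones.

Their results are upper bounds for a passive design when the value is linear in the policy. They prove no lower bounds, and they leave active querying to future work. Moreover, a policy usually enters the reward as an argument, so its value is nonlinear. The problem can be linearized by lifting, but the natural lift gives a polynomially loose bound (Section 5).

**Proposed framework.** We keep their oracle, which scores whole policies, and take the value of a policy to be $\int r(x,\pi(x))\,dx$. The size of the reward class is measured by its smoothness. The size of the policy class is measured by its metric entropy, with no further structure assumed.

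**Sharpness of analysis.** When the reward can be queried at points, passive sampling attains the minimax exponent for simple regret. This holds for Matérn classes (Scarlett et al., 2017; Vakili et al., 2021) and for Hölder classes (Paquier et al., 2026). For general kernels, Ma and Scarlett (2026) bound cumulative regret from below by the information gain. In our problem, the entropy of the policy class can contribute a further polynomial factor. Aggregate feedback has been studied for tabular MDPs (Efroni et al., 2021) and for averages over regions (Zhang et al., 2022), without a nonparametric policy class.

The closest result on adaptivity is due to Maiti, Xu and Jamieson (2026). They characterize fixed designs for finite-dimensional linear bandits, and they construct a union of Euclidean balls on which adaptivity gives a polynomial gain. Their learner estimates norms first and directions afterwards, as does Heinrich's (2024) algorithm for parametric integration. We use the same principle. Here, however, there are exponentially many overlapping candidate regions, so they cannot be examined one at a time. We handle them with multiplicative weights, in the spirit of Littlestone (1988) and of the exploration scheme of Erez et al. (2026) for sparse contextual bandits.

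**Our contributions.**

- We determine the passive and adaptive scaling laws for all parameter values (Theorems 1 and 2).
- We characterize exactly when their exponents differ (Corollary 2).
- We obtain sharp rates for Hölder and Sobolev policy balls (Corollary 3). In one regime, adaptivity removes the dependence on policy size from the exponent.

The main technical step is the adaptive lower bound. It hides a good policy in a multiscale code, which the learner cannot detect even though it knows the code.

## 2 Framework: Doubly nonparametric bandits with nonlinear policies

Let $\mathcal X=[0,1]^d$ and $\mathcal A=[0,1]^m$, with $d,m\ge1$ and the maximum norm. A policy is a measurable map $\pi:\mathcal X\to\mathcal A$, and its value is
$$F(\pi,r)=\int_{\mathcal X}r(x,\pi(x))\,dx .$$
The reward lies in the unit ball $\mathcal R$ of the Sobolev space $H^s(\mathcal X\times\mathcal A)$, where $s=\nu+(d+m)/2$ and $\nu>0$. Up to an equivalent norm, this is the RKHS of the Matérn-$\nu$ kernel.

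We write $\Pi\in\mathcal P_p$ if, for every $\delta\in(0,1]$, the policy class $\Pi$ has a sup-norm $\delta$-net $\Pi_\delta\subset\Pi$ with
$$\log|\Pi_\delta|\le A\delta^{-p}.$$
The upper bounds hold for every $A$. For the lower bounds, $A$ must exceed a constant depending on $d,m,p$. We use the abbreviations
$$\sigma=s-\tfrac m2=\nu+\tfrac d2,\quad \alpha=\tfrac dp,\quad \bar\alpha=\min\{\alpha,1\},\quad \omega=(\alpha-1)_+,\quad \bar p=\min\{p,d\},\quad D=d+m+\bar p .$$

**Query access.** Querying $\pi$ returns $F(\pi,r)$ plus independent $\mathcal N(0,1)$ noise. A passive learner chooses all queries before seeing any response, and an adaptive learner chooses them sequentially. Both may randomize. Any policy may be queried, whether or not it lies in $\Pi$. This takes the place of the assumption in Bhatia et al. that the policy set contains the directions their design needs.

**Problem statement.** The learner knows $\Pi$ and outputs $\hat\pi\in\Pi$. Let $n_{\rm pas}(\epsilon;\Pi)$ and $n_{\rm ad}(\epsilon;\Pi)$ be the least numbers of passive and adaptive queries with which some learner achieves
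$$\sup_{r\in\mathcal R}\ \mathbb E\Big[\sup_{\pi\in\Pi}F(\pi,r)-F(\hat\pi,r)\Big]\le\epsilon .$$

Throughout, $\epsilon$ is small. Constants $c,C$, and those hidden in $\lesssim$, depend only on the fixed parameters of the problem. We let $\Lambda$ be a large constant multiple of $\log(1/\epsilon)$, and tildes hide powers of $\Lambda$. "With high probability" means with probability at least $1-\epsilon^2$.

**Wavelet representation.** Replacing $r$ by $\bar r(x,a)=r(x,a)-\int r(x,a')\,da'$ shifts all values equally. Appendix A writes $\bar r$ as a sum of *blocks*, with $O(1)$ blocks at each dyadic scale $h$. Set $k=h^{-d}$ and $W=h^{-m}$. A block has the form
$$g(x,a)=\sum_{i,b}\theta_{ib}\,\phi_i(x)\psi_b(a),\qquad \sum_{i,b}\theta_{ib}^2\lesssim kh^{2\sigma}.\tag{1}$$
There are at most $k$ functions $\phi_i$ and at most $W$ functions $\psi_b$, all known, bounded by 1 and $C/h$-Lipschitz. They are supported in disjoint boxes $I_i$ and disjoint boxes $B_b$ respectively, with sides of order $h$.

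We call $z=(i,b)$ a *cell* and $i$ its *row*. The occupancy of a cell is $\mu_\pi(z)=|\{x\in I_i:\pi(x)\in B_b\}|$. A *list of length $L$* is a set $\mathcal L$ of cells with at most $L$ cells in each row. Its error is
$$\operatorname{miss}(\mathcal L)=\sup_{\pi\in\Pi}\sum_{z\notin\mathcal L}\mu_\pi(z)|\theta_z| .$$

## 3 Algorithm: Policy learning via reward localization

By (1), an average row has $O(h^{2\sigma}/\eta^2)$ coefficients larger than $\eta$. This can be far fewer than $W$. The learner therefore locates the large coefficients that policies in $\Pi$ can reach before it measures them accurately.

Fix a block with $h^\sigma\ge\epsilon$. Let $\Gamma_h$ be the set of dyadic $\gamma\le1$ with $\gamma\ge\max\{h^\omega,\epsilon h^{-\sigma}\}$. Level $\gamma$ will resolve policies to precision $\gamma h$. With $H(\delta)=\min\{k,\delta^{-p}\}$, define
$$\operatorname{Est}(L)=kL\,H(\gamma h),$$
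$$\operatorname{Loc}(L,\delta)=\max\Big\{kL\delta^{-p},\ \min\big\{k^2,\ k\sqrt{kL\delta^{-p}(\delta/h)^m}\big\}\Big\}.$$

**Proposition 1 (Measuring lists).** Suppose that for each $\gamma\in\Gamma_h$ we have a list of length $L_\gamma\ge1$ and error $\tilde O(\epsilon/\gamma)$. Then one round of $\tilde O(\epsilon^{-2}\max_\gamma\gamma^2\operatorname{Est}(L_\gamma))$ queries estimates $F(\pi,g)$ to within $\tilde O(\epsilon)$, simultaneously for all $\pi\in\Pi$, with high probability.

**Proposition 2 (Shortening a list).** Let $\mathcal L$ have length $L\ge1$. Let $\eta\in[\epsilon,h^\sigma]$, $M=h^{2\sigma}/\eta^2$ and $\delta\in[h,1]$. One round of $\tilde O(\eta^{-2}\operatorname{Loc}(L,\delta))$ queries produces a list $\mathcal L'$ of length $C\Lambda M(\delta/h)^m$. With high probability,
$$\operatorname{miss}(\mathcal L')\le\operatorname{miss}(\mathcal L)+\tilde O(\eta).$$

The proofs are in Appendix B. Shortening can be cheaper than measuring because it pays only for the entropy of $\Pi$ at the coarse scale $\delta$. The inner minimum in $\operatorname{Loc}$ reflects a choice between testing cells accurately and pooling inaccurate tests.

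> **Algorithm 1.**
> 1. For each block with $h^\sigma\ge\epsilon$ and each $\gamma\in\Gamma_h$, start from the list of all cells.
> 2. While halving the list by Proposition 2, with $\eta=\epsilon/\gamma$, is cheaper than measuring it, halve it.
> 3. Measure the final lists, add the block estimates, and output a policy in $\Pi$ that nearly maximizes the sum.

The passive version omits step 2. The adaptive version uses $O(\log(1/\epsilon))$ rounds. It never eliminates a policy, and it ends with accurate estimates of all value differences in $\Pi$.

## 4 Query selection and statistical guarantees

### 4.1 Warm-up: passive queries

For $u>0$, let
$$\Phi(u)=\max\Big\{\frac Du,\ \frac{D+(p-2)\omega}{u+\omega}\Big\}.$$
The second entry can exceed the first only when $2<p<d$.

**Theorem 1 (Passive scaling law).** For all $d,m,\nu,p$,
$$\sup_{\Pi\in\mathcal P_p}n_{\rm pas}(\epsilon;\Pi)=\tilde\Theta\big(\epsilon^{-2-e_{\rm pas}}\big),\qquad e_{\rm pas}=\Phi(\sigma).$$

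When the first entry dominates, this is a product law. At resolution $h=\epsilon^{1/\sigma}$, the cost is $\epsilon^{-2}$ times the reward dimension $h^{-d-m}$ times the policy entropy $h^{-\bar p}$.

### 4.2 Adaptive queries

Call a triple of real numbers $(h,\gamma,L)$ *feasible* for $\epsilon$ if
$$0<h\le1,\qquad h^\omega\le\gamma\le1,\qquad 1\le L\le h^{-m},\qquad M:=(\gamma h^\sigma/\epsilon)^2\ge1 .$$
Call $\delta$ *admissible* if $\delta\ge h$ and $M(\delta/h)^m\le L$. With an empty minimum equal to $+\infty$, set
$$\Psi(\epsilon)=\sup_{\text{feasible }(h,\gamma,L)}\gamma^2\min\Big\{\operatorname{Est}(L),\ \min_{\text{admissible }\delta}\operatorname{Loc}(L,\delta)\Big\}.\tag{2}$$
Raising $\epsilon,h,\gamma,L,\delta$ to a common positive power preserves the constraints and raises the objective to that power. Hence $\Psi(\epsilon)=\epsilon^{-e_{\rm ad}}$, where $e_{\rm ad}$ is the value of a piecewise linear max–min problem in four variables.

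**Theorem 2 (Adaptive scaling law).** For all $d,m,\nu,p$,
$$\sup_{\Pi\in\mathcal P_p}n_{\rm ad}(\epsilon;\Pi)=\tilde\Theta\big(\epsilon^{-2-e_{\rm ad}}\big).$$

Thus, in the worst case, no adaptive strategy improves on Algorithm 1 by more than logarithmic factors. The upper bounds in both theorems are proved in Appendix B, and the lower bounds in Appendix C. The corollaries below are proved in Appendix D.

**Corollary 1 (Closed form).** Let $\sigma'=\sigma+\bar\alpha m/2$. If $\max\{p,m\}\ge d$, then
$$e_{\rm ad}=\max\Big\{\frac{d+m}{\sigma},\ \frac{2d+(1-\bar\alpha)m}{\sigma},\ \Phi(\sigma')\Big\}.$$

The first term is the cost of detecting a single ridge of reward. The second is the cost of resolving that ridge context by context. The third arises when there are too many ridges for localization to be useful.

### 4.3 Comparison of passive and adaptive queries

**Corollary 2 (When adaptivity helps).** We have $e_{\rm ad}<e_{\rm pas}$ if and only if
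$$d<p+\max\{p,m\}\qquad\text{or}\qquad(p-2)\sigma>d+m+p .$$
Otherwise $e_{\rm ad}=e_{\rm pas}$.

Passive querying is therefore worst-case optimal for small policy classes on high-dimensional contexts. It is polynomially suboptimal once the policy class or the action space is large.

## 5 Bounds for Hölder and Sobolev policy classes

The hardest class in Theorems 1 and 2 may depend on $\epsilon$. We now consider fixed classical classes. Let $a_0$ be the center of $\mathcal A$. Let $\Pi^\alpha$ consist of the policies in a ball of fixed positive radius around $a_0$, either in the Hölder space $C^\alpha$ or, when $\alpha>d/2$, in the RKHS $H^\alpha$. The Hölder case $\alpha=1$ means Lipschitz. These classes belong to $\mathcal P_{d/\alpha}$ (Kolmogorov and Tikhomirov, 1959; Birman and Solomjak, 1967).

**Theorem 3 (Lower bounds for smooth policies).**

(a) $n_{\rm pas}(\epsilon;\Pi^\alpha)\gtrsim\epsilon^{-2-D/\sigma}$.

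(b) $n_{\rm ad}(\epsilon;\Pi)\gtrsim\epsilon^{-2-(d+m)/\sigma}$ for every $\Pi$ that contains all affine maps sufficiently close to $a_0$.

(c) If $\alpha\le1$, then $n_{\rm ad}(\epsilon;\Pi^\alpha)\gtrsim\epsilon^{-2-(2d+(1-\alpha)m)/\sigma}$.

**Corollary 3 (Sharp rates).**

(i) If $\alpha\le1$ or $\alpha\ge d/2$, then
$$n_{\rm pas}(\epsilon;\Pi^\alpha)=\tilde\Theta\big(\epsilon^{-2-(d+m+d/\max\{\alpha,1\})/\sigma}\big).$$

(ii) If $\nu\le\max\{d,m\}/2$, and either $\alpha\le1$ or $m\ge d$, then
$$n_{\rm ad}(\epsilon;\Pi^\alpha)=\tilde\Theta\big(\epsilon^{-2-\max\{d+m,\ 2d+(1-\bar\alpha)m\}/\sigma}\big).$$

In particular, suppose $m\ge d$ and $\nu\le m/2$. Then an adaptive learner can optimize over Lipschitz policies at the cost required for affine policies, up to logarithmic factors.

For comparison, lifting a policy to the uniform measure on its graph makes $F$ bilinear. These measures are bounded in the dual of $H^u$ for every $u>m/2$. The spectral exponent $\beta$ of Bhatia et al. can then be taken arbitrarily close to $2\sigma/(d+m)$. Granting their regularity assumption, their rate $n^{-\beta/(2\beta+4)}$ for general policy sets gives the first row of Table 1.

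| Bound | Exponent $e$ in $\epsilon^{-2-e}$ | $d=m=1$, $\nu=\frac12$ |
|---|---|---|
| Spectral upper bound after lifting | $(2d+2m)/\sigma+o(1)$ | $\epsilon^{-6-o(1)}$ |
| Passive minimax | $(2d+m)/\sigma$ | $\epsilon^{-5}$ |
| Adaptive minimax | $(d+\max\{d,m\})/\sigma$ | $\epsilon^{-4}$ |

*Table 1. Query complexity for Lipschitz policies when $\nu\le\max\{d,m\}/2$, ignoring logarithmic factors.*

## 6 Discussion

Reward smoothness and policy entropy determine the worst-case cost of reward learning in this model, for both passive and adaptive queries. When adaptivity helps, the whole gain is obtained by locating the regions where the reward is rough.

Three questions remain open. Our algorithm queries policies outside $\Pi$, and restricting queries to $\Pi$ may change the exponents, although the lower bounds would still hold. The algorithm enumerates nets, so it is not computationally efficient. Finally, we have not determined the adaptive exponent of the particular class $\Pi^\alpha$ for all parameters. Outside the range of Corollary 3 it may be smaller than the worst-case exponent.

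## Appendix A. Technical details for the framework

### A.1 Blocks

We use a boundary-corrected tensor wavelet basis of sufficiently high order (Cohen et al., 1993; Giné and Nickl, 2016, §4.3). It is orthonormal in $L^2(\mathcal X\times\mathcal A)$ and has the following properties.

- Each scale $h=2^{-j}$, $j\ge j_0$, consists of at most $2^{d+m}$ families indexed by the dyadic cubes of side $h$.
- The members of a family are $C(kW)^{1/2}\phi_i(x)\psi_b(a)$. The factors are bounded by 1 and $C/h$-Lipschitz, and the product vanishes outside the $Ch$-neighborhood of its cube.
- The projection of $f$ onto scale $h$ has $L^2$ norm $O(h^s\|f\|_{H^s})$.

Splitting each family according to the residues of its indices modulo a large constant gives blocks with disjoint supports. Averaging over $a$ is bounded on $H^s$, so $\|\bar r\|_{H^s}\lesssim1$. This gives (1), with
$$\theta_{ib}=c_0kW\iint\bar r\,\phi_i\psi_b$$
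for a known constant $c_0$. In particular $|\theta_z|\lesssim h^\nu$, so the expansion converges uniformly.

Each row has total occupancy $O(1/k)$. With Cauchy–Schwarz, this yields
$$\sum_z\mu_\pi(z)\le1,\qquad\sum_z\mu_\pi(z)^2\lesssim\frac1k,\qquad|F(\pi,g)|\le\sum_z\mu_\pi(z)|\theta_z|\lesssim h^\sigma.\tag{3}$$

### A.2 Measuring coefficients

We may assume that Markov kernels $q$ can be queried, with $F(q,r)=\iint r(x,a)\,q(da|x)\,dx$. To see this, partition $\mathcal X$ and $\mathcal A$ into small cubes $I$ and $B$. Let $\pi$ equal the center of $B$ on a part of $I$ of volume $\int_Iq(B|x)\,dx$. Since $\mathcal R$ is equicontinuous, $\sup_{r\in\mathcal R}|F(\pi,r)-F(q,r)|$ can be made smaller than any $\zeta>0$. Replacing $n$ queries in this way changes the law of the run by at most $\zeta\sqrt n/2$ in total variation, which we make negligible.

The next lemma is a weighing design in the sense of Hotelling (1944).

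**Lemma 1 (Parallel probes).** Fix a block, a variance $\varsigma^2$, and a multiset of cells with at most $L\ge1$ members in each row. One round of $O(L(k+k^2/\varsigma^2))$ queries returns $\theta_z+\xi_z$ for every member, where the $\xi_z$ are independent $\mathcal N(0,\varsigma^2)$.

*Proof.* It suffices to treat at most one cell $(i,b_i)$ per row. Given signs $u_i$, consider the signed measure
$$c_1W\sum_iu_i\phi_i(x)\psi_{b_i}(a)\,da .$$
For small $c_1$, its total variation is at most 1 for each $x$. Complete its positive and negative parts to probability measures $q^\pm(\cdot|x)$ by adding multiples of Lebesgue measure. Since $\int\bar r(x,a)\,da=0$,
$$F(q^+,r)-F(q^-,r)=F(q^+,\bar r)-F(q^-,\bar r)=\frac{c_1}{c_0k}\sum_iu_i\theta_{ib_i}.$$
Let $u$ range over the rows of a $k\times k$ Hadamard matrix, which exists because $k$ is a power of 2. Repeat each query $N$ times. Inverting the matrix gives independent Gaussian errors of variance $Ck/N$. Take $N=\lceil Ck/\varsigma^2\rceil$, and add independent noise to make the variance exactly $\varsigma^2$. ∎

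## Appendix B. Proofs of the upper bounds

### B.1 Proof of Proposition 1

Let $a_\pi(i,b)=\int\phi_i(x)\psi_b(\pi(x))\,dx$, so that $F(\pi,g)=\langle a_\pi,\theta\rangle$. Coordinatewise,
$$|a_\pi|\le\mu_\pi,\qquad|a_\pi-a_{\pi'}|\lesssim h^{-1}\|\pi-\pi'\|_\infty(\mu_\pi+\mu_{\pi'}).\tag{4}$$
Let $\pi_\gamma$ be a nearest point to $\pi$ in $\Pi_{\gamma h}$, and let $\gamma_0=\min\Gamma_h$. Then
$$a_\pi=\sum_{\gamma\in\Gamma_h}u_\gamma+(a_\pi-a_{\pi_{\gamma_0}}),$$
where $u_1=a_{\pi_1}$ and $u_\gamma=a_{\pi_\gamma}-a_{\pi_{2\gamma}}$ for $\gamma<1$.

At level $\gamma$, probe every listed cell with variance $\varsigma^2=(\epsilon/\gamma)^2k/H(\gamma h)$. Since $\gamma\ge\epsilon$, this costs $O(\epsilon^{-2}\gamma^2\operatorname{Est}(L_\gamma))$ queries. Estimate $\langle u_\gamma,\theta\rangle$ using the probed values on the list and zero elsewhere.

**Bounding the bias.** By (4), the omitted cells contribute at most $C\gamma$ times the error of the list. This is $\tilde O(\epsilon)$.

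**Bounding the noise.** By (3) and (4), each estimate has variance $O(\gamma^2\varsigma^2/k)=O(\epsilon^2/H(\gamma h))$. There are at most $\exp(2A(\gamma h)^{-p})$ vectors $u_\gamma$. If $H(\gamma h)=(\gamma h)^{-p}$, a union bound gives uniform error $\tilde O(\epsilon)$.

If $H(\gamma h)\gtrsim k$, then every probe has error $\tilde O(\epsilon/\gamma)$ with high probability. This gives error $\tilde O(\epsilon)$ for every vector of $\ell_1$ norm $O(\gamma)$.

**The remainder.** If $\gamma_0<2\epsilon h^{-\sigma}$, the remainder contributes $O(\gamma_0h^\sigma)=O(\epsilon)$ by (3) and (4), and we drop it. Otherwise $\gamma_0<2h^\omega$. Since $p(1+\omega)\ge d$, this implies $H(\gamma_0h)\gtrsim k$. The bias bound and the second noise bound then apply to the remainder, using the data of level $\gamma_0$. ∎

### B.2 Learning a list

**Lemma 2.** Let $V$ be a finite family of functions from a finite set $Z$ to $[0,1]$. Let $(z_j,y_j)_{j\le T}$ be i.i.d., with $z_j$ uniform on $Z$ and, for some $\iota\ge0$,
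$$|y_j|\le1,\qquad\mathbb E[y_j|z_j]=f(z_j)\ge0,\qquad\mathbb E[y_j^2|z_j]\le f(z_j)+\iota .$$
Suppose that known numbers $\kappa,Q>0$ and $R\ge0$ satisfy
$$\kappa\sum_zf(z)\le Q,\qquad\iota\max_{v\in V}\sum_zv(z)\le R,\qquad\frac T{|Z|}\ge\frac{4(\log|V|+\Lambda)(Q+R)}{Q^2}.$$
Then one can compute $\bar v\in\operatorname{conv}V$ such that, with probability at least $1-2e^{-\Lambda}$,
$$\sum_{z:\ \bar v(z)<\kappa/2}v(z)f(z)\le14Q\quad\text{for all }v\in V.$$

*Proof.* Put $\beta=Q/(4(Q+R))$ and $B=\beta TQ/|Z|$, so that $B\ge\log|V|+\Lambda$. Give each $v$ initial weight 1. At step $j$, let $\bar v_j$ be the weighted average of $V$. Multiply the weight of $v$ by $1+\beta G_j(v)$, where
$$G_j(v)=y_j\,v(z_j)\,\mathbf 1\{\bar v_j(z_j)<\kappa\}.$$

In conditional expectation, the total weight grows by a factor of at most $1+\beta Q/|Z|$ per step. Its final mean is therefore at most $|V|e^B$. By Markov's inequality, every final weight is at most $e^{2B}$, except with probability $e^{-\Lambda}$.

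Let $m_j(v)$ be the mean of $G_j(v)$ given the past. The conditional second moment is at most $m_j(v)+R/|Z|$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$,
$$\mathbb E\big[(1+\beta G_j(v))^{-1}\,\big|\,\text{past}\big]\le\exp\Big(-\frac\beta2m_j(v)+\frac{\beta Q}{2|Z|}\Big).$$
Hence $\exp(\frac\beta2\sum_jm_j(v)-B/2)$, divided by the final weight of $v$, has mean at most 1. Except with probability $e^{-\Lambda}$, this ratio is at most $e^B$ for all $v$.

On both events, $\frac\beta2\sum_jm_j(v)\le7B/2$. Equivalently,
$$\frac1T\sum_j\ \sum_{z:\ \bar v_j(z)<\kappa}v(z)f(z)\le7Q .$$
Take $\bar v=T^{-1}\sum_j\bar v_j$. If $\bar v(z)<\kappa/2$, then $\bar v_j(z)<\kappa$ for at least half of the indices $j$, which proves the claim. ∎

### B.3 Proof of Proposition 2

Assume $\mathcal L$ is nonempty. Cells with $|\theta_z|<\eta$ contribute at most $\eta$ to the error. Cells with $|\theta_z|>M\eta$ contribute at most $Ck^{-1}\sum_z\theta_z^2/(M\eta)\lesssim\eta$.

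The other cells fall into $O(\Lambda)$ ranges $t\le|\theta_z|<2t$, where $t=2^l\eta\le\min\{M\eta,C\}$. Fix $t$, and put $\tau=\eta/t\in[1/M,1]$ and $w=(\delta/h)^m$. It suffices to find a list $\mathcal L_t$ of length $CMw$ such that
$$\sum_{z\in\mathcal L\setminus\mathcal L_t,\ |\theta_z|\ge t}\mu_\pi(z)\lesssim\tau\quad\text{for all }\pi\in\Pi.\tag{5}$$
We then take $\mathcal L'=\bigcup_t\mathcal L_t$.

Apply Lemma 2 with $Z=\mathcal L$, $\kappa=c/M$, the smallest permitted $T$, and the functions
$$v_{\pi'}(i,b)=|I_i|^{-1}\big|\{x\in I_i:\operatorname{dist}(\pi'(x),B_b)\le\delta\}\big|,\qquad\pi'\in\Pi_\delta .$$
Their row sums are $O(w)$. Hence $\mathcal L_t=\{z\in\mathcal L:\bar v(z)\ge\kappa/2\}$ has length $CMw$. Also $\mu_\pi\lesssim v_{\pi'}/k$ whenever $\|\pi-\pi'\|_\infty\le\delta$.

The sampled cells are probed using Lemma 1. By a Chernoff bound, each row receives $O(L\varrho+\Lambda)$ samples with high probability, where $\varrho$ is the lower bound on $T/|Z|$ in Lemma 2. We abort otherwise. The test depends on
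$$\lambda=\tau^{-1}\sqrt{L\delta^{-p}w/k}.$$

**Case 1: $\lambda>1$.** Probe with variance $t^2/\Lambda$. Let $y$ indicate that the result has absolute value at least $3t/4$. Then $f\ge1/2$ where $|\theta_z|\ge t$, and $f\le2e^{-\Lambda/32}$ where $|\theta_z|\le t/2$. By (1),
$$\sum_zf(z)\lesssim kM\tau^2+1\lesssim M\tau k .$$
Lemma 2 with $Q=\tau k$ and $\iota=R=0$ gives (5). Since $t\lesssim1$, the cost is
$$\tilde O\Big(\Big(\frac{L\delta^{-p}}{\tau k}+1\Big)\frac{k^2\tau^2}{\eta^2}\Big).$$
This is $\tilde O(\eta^{-2}\operatorname{Loc}(L,\delta))$, because $\tau\le\min\{1,\sqrt{L\delta^{-p}w/k}\}$.

**Case 2: $\lambda\le1$.** Probe with variance $\varsigma^2=t^2/\lambda$, and set
$$y=\mathbf 1\{|\theta_z+\xi_z|>\varsigma\}-\mathbb P(|\mathcal N(0,1)|>1).$$
Then $f(z)\asymp\min\{1,\theta_z^2/\varsigma^2\}$. So $f\gtrsim\lambda$ where $|\theta_z|\ge t$, and $\sum_zf(z)\lesssim\lambda kM\tau^2$. Lemma 2 with $Q=\lambda\tau k$, $\iota=1$ and $R=Ckw$ gives (5).

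The choice of $\lambda$ makes $L\varrho=\tilde O(1)$, so the cost is $\tilde O(k+k^2\lambda\tau^2/\eta^2)$. This is $\tilde O(\eta^{-2}\operatorname{Loc}(L,\delta))$, because $k^2\lambda\tau=k\sqrt{kL\delta^{-p}w}\le k^2$. ∎

### B.4 Upper bounds in Theorems 1 and 2

By (3), the blocks with $h^\sigma<\epsilon$ contribute $O(\epsilon)$ in total. There are $O(\Lambda)$ other blocks.

**Passive queries.** Use the full lists. For $h^\omega\le\gamma\le1$ we have $\gamma^2\operatorname{Est}(W)=\gamma^{2-p}h^{-D}$. Taking logarithms and checking vertices shows that, for every $u>0$,
$$\max\{\gamma^{2-p}h^{-D}:\ h\le1,\ h^\omega\le\gamma\le1,\ \gamma h^u\ge\epsilon\}=\epsilon^{-\Phi(u)}.\tag{6}$$
With $u=\sigma$, Proposition 1 therefore uses $\tilde O(\epsilon^{-2-e_{\rm pas}})$ queries.

**Adaptive queries.** Fix $h$ and $\gamma$, and start with $L=W$. Apply (2) at accuracy $\epsilon/\Lambda$, and put $\mathsf B=\gamma^{-2}\Psi(\epsilon/\Lambda)$. If $\operatorname{Est}(L)\le\mathsf B$, stop. Otherwise some $\delta\ge h$ satisfies
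$$\Lambda^2M(\delta/h)^m\le L,\qquad\operatorname{Loc}(L,\delta)\le\mathsf B .$$
Proposition 2 with $\eta=\epsilon/\gamma$ then gives a list of length $L/2\ge1$. We halve $L$ and repeat. After at most $\log_2W$ steps, the list has error $\tilde O(\epsilon/\gamma)$ and $\operatorname{Est}(L)\le\mathsf B$. Including Proposition 1, the total cost is $\tilde O(\epsilon^{-2-e_{\rm ad}})$.

In both cases we estimate $F(\cdot,\bar r)$ on $\Pi$ to within $\tilde O(\epsilon)$, except with probability $O(\epsilon)$. Maximize the estimate over a sufficiently fine finite net of $\Pi$. The rewards are bounded and equicontinuous, so the expected excess risk is $\tilde O(\epsilon)$. Dividing $\epsilon$ by a power of $\Lambda$ completes the proof. ∎

## Appendix C. Proofs of the lower bounds

### C.1 Preliminaries

Fix a learner with queries $\pi_1,\dots,\pi_n$. Let $Y$ denote its run, including its random seed, and let $P_r$ be the law of $Y$ under reward $r$. The chain rule gives
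$$\mathrm{KL}(P_r\|P_{r'})=\tfrac12\sum_{\tau\le n}\mathbb E_r\,F(\pi_\tau,r-r')^2.\tag{7}$$
We use the following form of Assouad's method.

**Lemma 3.** Let $r=\sum_{i\le N}r_i\in\mathcal R$ be random, with the joint law of the summands invariant under changing the sign of any one of them. Suppose that $|F(\pi,r_i)|\le\rho/N$ on $\Pi$ and that $\sup_{\pi\in\Pi}F(\pi,r)\ge c\rho$. Suppose also that, for every $\tau$,
$$\frac1N\sum_i\mathbb E\,\mathbb E_{r-r_i}F(\pi_\tau,r_i)^2\le\mathsf v .$$
Then the average excess risk is at least $\rho(c-\sqrt{n\mathsf v})$.

*Proof.* By symmetry, $\mathbb E\,\mathbb E_{r-r_i}F(\hat\pi,r_i)=0$. Pinsker's inequality and (7) give
$$\mathbb E\,\mathbb E_rF(\hat\pi,r_i)\le\frac\rho N\Big(\sum_\tau\mathbb E\,\mathbb E_{r-r_i}F(\pi_\tau,r_i)^2\Big)^{1/2}.$$
Sum over $i$ and apply Jensen's inequality. ∎

Fix $\varphi,\tilde\varphi\in C_c^\infty((0,1)^d)$ with values in $[0,1]$, such that $\varphi\not\equiv0$ and $\tilde\varphi=1$ on the support of $\varphi$. For a partition of $\mathcal X$ into $N$ equal cubes, let $\varphi_i,\tilde\varphi_i$ be the rescaled copies.

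Fix also $\chi\in C_c^\infty((-\frac12,\frac12)^m)$ with $|\chi|\le1$, such that $\chi(a)=c_2a_1$ for $|a|\le\frac18$, where $c_2>0$. We require all moments of $\chi$ of order at most $d$ to vanish. This can be arranged by a correction supported away from the central cube.

We need two standard norm bounds, obtained by interpolating between integer orders.

- The function $\sum_iy_i\tilde\varphi_i$ has $C^\alpha$ and $H^\alpha$ norms $O(N^{\alpha/d}\max_i|y_i|)$.
- Suppose $r$ is supported on a set of volume $O(Kh^m)$, and its derivatives of each order $j\le\lceil s\rceil$ are $O(th^{-j})$. Then
$$\|r\|_{H^s}\lesssim t\sqrt K\,h^{-\sigma}.\tag{8}$$

### C.2 Proof of Theorem 3(a) and (b)

Let $\ell(x)=a_0+y+Gx$, where the entries of $y$ and $G$ are independent and uniform on a small interval around zero. The next lemma is a version of the $L^2$ smoothing estimate for Radon transforms.

**Lemma 4.** For every policy $\pi$,
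$$\mathbb E\Big(\int\varphi_i(x)\,\chi\Big(\frac{\pi(x)-\ell(x)}h\Big)dx\Big)^2\lesssim\frac{h^{d+m}}N.$$

*Proof.* Let $f_\xi(x)=\varphi_i(x)e^{-\mathrm i\xi\cdot\pi(x)}$. Plancherel's identity in $y$ bounds the left side by a constant times
$$\int h^{2m}|\hat\chi(h\xi)|^2\ \mathbb E|\hat f_\xi(-G^\top\xi)|^2\,d\xi .$$
The $d$ coordinates of $G^\top\xi$ are independent, with densities $O(1/|\xi|)$. Plancherel's identity in $x$ therefore bounds the expectation by $C|\xi|^{-d}/N$. Rescale $\xi$, and note that $\int|\hat\chi(\xi)|^2|\xi|^{-d}d\xi$ is finite because the moments vanish. ∎

Let the $u_i$ be independent uniform signs, let $t=ch^\sigma$, and set
$$r_i(x,a)=t\,u_i\,\varphi_i(x)\,\chi((a-\ell(x))/h).$$
If $N\le h^{-d}$, then $r=\sum_ir_i\in\mathcal R$ by (8). Every policy satisfies $|F(\pi,r_i)|\le t/N$.

For (a), take $N\asymp h^{-\bar p}$ with a small enough constant. Let $e_1$ be the first coordinate vector. The policy $\ell+\frac h8e_1\sum_iu_i\tilde\varphi_i$ lies in $\Pi^\alpha$ and has value of order $t$. Passive queries are independent of $\ell$, so Lemma 3 applies with $\rho=t$ and $\mathsf v\lesssim t^2h^{d+m}/N$. Excess risk below $ct$ thus requires $n\gtrsim t^{-2}h^{-D}$. Choose $h$ so that $t$ is a large constant multiple of $\epsilon$.

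For (b), take $N=1$ and use the affine policy $\ell+\frac h8u_1e_1$. Now $r-r_1=0$, so even adaptive queries are independent of $\ell$ under $P_{r-r_1}$. Lemmas 3 and 4 give $n\gtrsim t^{-2}h^{-d-m}$. ∎

### C.3 Proof of Theorem 3(c) and the lower bound in Theorem 1

Let $h$ be dyadic and $N=k$. Divide $\mathcal A$ into $W$ cubes of side $h$. A *strip* is a cube made of $w$ of these. We consider $K$ disjoint strips, and write $a_{b,1},\dots,a_{b,w}$ for the centers of the small cubes in strip $b$. Define the bumps
$$g_{b,i,l}(x,a)=t\,\varphi_i(x)\,\chi((a-a_{b,l})/h).$$
Their supports are disjoint, so every policy satisfies
$$\sum_{b,l}F(\pi,g_{b,i,l})^2\le t^2/k^2\quad\text{for each }i.\tag{9}$$

A *letter* is a pair $(l,u)\in\Sigma:=\{1,\dots,w\}\times\{\pm1\}$. For a word $\mathbf c=((l_i,u_i))_{i\le k}$, set
$$r_{b,\mathbf c}=\sum_iu_i\,g_{b,i,l_i},\qquad\pi_{b,\mathbf c}=a_{b,1}+\sum_i\tilde\varphi_i\cdot\Big(a_{b,l_i}-a_{b,1}+\frac{\gamma h}8u_ie_1\Big).$$
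With $\rho=\frac{c_2}8t\gamma\int\varphi$, we have
$$F(\pi_{b',\mathbf c'},r_{b,\mathbf c})=\mathbf 1\{b=b'\}\,\frac\rho k\sum_iu_iu_i'\,\mathbf 1\{l_i=l_i'\}.\tag{10}$$

**Theorem 3(c).** Take one strip containing $a_0$, with $w=\lceil ch^{\alpha-1}\rceil^m$. Let $\gamma$ be a small constant and $t=ch^\sigma$. Every $\pi_{b,\mathbf c}$ then lies in $\Pi^\alpha$. Let $r=r_{b,\mathbf c}$ with $\mathbf c$ uniform. When the $i$th summand is deleted, the queries are independent of the $i$th letter. By (9), Lemma 3 applies with $t$ in place of $\rho$ and with $\mathsf v=t^2/(k^2w)$. Thus $n\gtrsim t^{-2}h^{-2d-(1-\alpha)m}$, and we take $t\asymp\epsilon$. ∎

**Theorem 1.** Theorem 3(a) gives the first entry of $\Phi(\sigma)$. For the second, we may assume $p<d$. Take $w=1$, $K=W$, $\gamma=h^\omega$ and $t=ch^\sigma$, and let $\Pi$ consist of all the policies $\pi_{b,\mathbf c}$.

For $\delta\ge\gamma h$, this class has a $\delta$-net of size $O(\delta^{-m})$. Also $\log|\Pi|\lesssim k=(\gamma h)^{-p}$. Hence $\Pi\in\mathcal P_p$.

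Let $r=r_{b,\mathbf c}$ with $(b,\mathbf c)$ uniform. For a passive learner, (9) and (10) verify Lemma 3 with $\mathsf v=t^2/(k^2W)$. Excess risk below $c\rho$ therefore requires
$$n\gtrsim k^2W/t^2\asymp\rho^{-2}\gamma^{2-p}h^{-D}.$$
Since $\rho\asymp h^{\sigma+\omega}$, this is the second entry. ∎

### C.4 Proof of the lower bound in Theorem 2

Choose a feasible triple attaining at least half the supremum in (2), and let $\mathsf m$ be its inner minimum. Taking $\gamma=M=1$ and $L=W$ in (2) shows that $e_{\rm ad}\ge(d+m)/\sigma$. Since $\mathsf m\le k^2W$ and $h^\sigma\ge\epsilon$, the chosen triple has $\log(1/h)\asymp\Lambda$. By homogeneity, we may take $h$ dyadic at the cost of changing $\epsilon$ by a constant factor.

For a sufficiently large constant $C_*$, we show that
$$n\le\epsilon^{-2}\gamma^2\mathsf m/\Lambda^{C_*}\tag{11}$$
forces excess risk of order $\epsilon$ on some class in $\mathcal P_p$.

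**The policy class.** Let $K=\max\{10,\lfloor\min\{M,L\}\rfloor\}$. Let $w=2^{mJ}$, where $J\ge0$ is the largest integer such that
$$w\le\max\{1,\ L/(K\Lambda^{4m/p})\}.$$
Then $L\Lambda^{-4m/p}\lesssim Kw\le W$, and $Mw\le L$ if $J\ge1$. Use $K$ dyadic strips and $t=c\epsilon/\gamma$. Since $K\le10M$, (8) shows that every reward $r=\sum_br_{b,\mathbf c^b}$ lies in $\mathcal R$. Moreover, $\rho\asymp\epsilon$.

Write a letter as $J$ binary digits in $\{0,1\}^m$, from coarse to fine, followed by its sign. For $1\le j\le J$, the first $j$ digits specify a cube of side $\delta_j=2^{J-j}h$ containing $w_j=(\delta_j/h)^m$ positions. Each such $\delta_j$ is admissible. Put $\delta_{J+1}=\gamma h$. A word splits into $J+1$ *layers*, where layer $j$ collects the $j$th component of all its letters.

Set $H_j=H(\delta_j)/\Lambda^2$. The choice of $w$ ensures that $H_j\ge\Lambda^2$. Lemma 6 below supplies multisets $\mathcal C_j$ of $\lfloor e^{H_j}\rfloor$ values of layer $j$. Define
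$$\mathcal C=\mathcal C_1\times\dots\times\mathcal C_{J+1},\qquad\Pi=\{\pi_{b,\mathbf c}:b\le K,\ \mathbf c\in\mathcal C\}.$$

Two policies in the same strip that share their first $j-1$ layers are within $2\delta_j$ of each other. If $\delta$ is smaller than the side of a strip, fix the strip and the layers with $2\delta_j>\delta$. This gives a $\delta$-net whose size has logarithm at most
$$m\log(1/\delta)+(J+1)(2/\delta)^p/\Lambda^2\lesssim\delta^{-p}.$$
For larger $\delta$, a net of size $O(\delta^{-m})$ suffices. So $\Pi\in\mathcal P_p$. Note also that $\log|\mathcal C|=o(k)$.

Under $\mathbb P_0$, let the words $\mathbf c^1,\dots,\mathbf c^K$ be independent and uniform on $\Sigma^k$. Under $\mathbb P_b$, draw $\mathbf c^b$ from $\mathcal C$ instead. We show that the learner cannot find the special strip $b$.

**Information about one letter.** Put $\lambda=nt^2/k^2$ and $S_{b,i}=\sum_{\tau,l}F(\pi_\tau,g_{b,i,l})^2$. By (9), $\sum_bS_{b,i}\le\lambda$. Part (b) of the next lemma adapts the random-sign mixture bound of Ingster and Suslina (2003) to sequential queries.

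**Lemma 5.** Fix all letters except the $i$th letter of $\mathbf c^b$, which is uniform. Write $S=S_{b,i}$.

(a) The mutual information between this letter and $Y$ is $O(\Lambda\,\mathbb ES/w)$.

(b) If $\lambda\le c$ and $j\le J$, the mutual information between its first $j$ digits and $Y$ is $O(\lambda\,\mathbb ES/(ww_j))$.

*Proof.* (a) Halt the learner just before a query that would make $S$ exceed $w/2$. Let $Y'$ and $S'$ refer to the halted run. Let $P_a$ be the law of $Y'$ when the letter is $a$, and let $\bar P$ be the average of these laws. Let $P_\emptyset$ be the law when the letter's bump is deleted.

Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $\mathsf h$ be the average of $\mathsf H^2(P_a,P_\emptyset)$ over $a$. By (7) and $\mathsf H^2\le\mathrm{KL}$,
$$\mathsf h\le\mathbb E_\emptyset S'/(2w).$$
Convexity gives $\mathsf H^2(\bar P,P_\emptyset)\le\mathsf h$. Since $dP_\emptyset\le2\,d\bar P+2(\sqrt{dP_\emptyset}-\sqrt{d\bar P})^2$ and $S'\le w/2$, we get $\mathbb E_\emptyset S'\le2\mathbb ES+w\mathsf h$. Combining the two inequalities,
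$$\mathbb E_\emptyset S'\le4\,\mathbb ES,\qquad\mathsf h\le2\,\mathbb ES/w.\tag{12}$$

If $dP/dQ\le B$, then $\mathrm{KL}(P\|Q)\le(2+\log B)\mathsf H^2(P,Q)$ (Birgé and Massart, 1998, Lemma 5). Here $dP_a/d\bar P\le2w$, and the average of $\mathsf H^2(P_a,\bar P)$ is at most $4\mathsf h$. So $Y'$ carries information at most $4(2+\log2w)\mathsf h$. Halting has probability at most $2\mathbb ES/w$, and after halting the rest of the run adds at most $\log 2w$. This proves (a).

(b) Now $S\le\lambda\le1/2$, so no halting occurs. Under $P_\emptyset$, let $\xi_\tau$ be the noise variables, and set
$$X_l=\sum_\tau F(\pi_\tau,g_{b,i,l})\,\xi_\tau,\qquad S_l=\sum_\tau F(\pi_\tau,g_{b,i,l})^2,\qquad U_l=e^{-S_l/2}\cosh X_l-1 .$$
Given that the digits specify the cube $Q$, the likelihood ratio with respect to $P_\emptyset$ is $1+w_j^{-1}\sum_{l\in Q}U_l$. The mutual information is at most the average $\chi^2$-divergence from $P_\emptyset$, which is
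$$\frac{w_j}w\sum_Q\mathbb E_\emptyset\Big(\frac1{w_j}\sum_{l\in Q}U_l\Big)^2\le\frac1{ww_j}\,\mathbb E_\emptyset\Big(\sum_l|U_l|\Big)^2.$$
Comparing power series gives $\sum_l|U_l|\le\cosh\|X\|_2-1+S/2$.

View each $\xi_\tau$ as a Brownian increment. Then $X$ is a vector-valued stochastic integral with total quadratic variation $S$. For integers $\kappa\ge1$, the Burkholder–Davis–Gundy inequality gives
$$\mathbb E_\emptyset\|X\|_2^{2\kappa}\le(C\kappa)^{2\kappa}\,\mathbb E_\emptyset S^\kappa\le(C\kappa)^{2\kappa}\lambda^{\kappa-1}\,\mathbb E_\emptyset S .$$
Also $(\cosh x-1)^2\le\sum_{\kappa\ge2}(2x)^{2\kappa}/(2\kappa)!$. For small $\lambda$, summing a geometric series gives $\mathbb E_\emptyset(\sum_l|U_l|)^2\lesssim\lambda\,\mathbb E_\emptyset S$. Now apply (12). ∎

**Information about a layer.** Let $Y_b=(Y,(\mathbf c^{b'})_{b'\ne b})$. Let $I_{b,j}$ be the mutual information, under $\mathbb P_0$, between $Y_b$ and the first $j$ layers of $\mathbf c^b$. The letters are independent. By the chain rule, $I_{b,j}$ is therefore at most the sum over $i$ of the conditional informations in Lemma 5. Summing over $b$,
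$$\frac1K\sum_bI_{b,j}\lesssim\frac{\Lambda k\lambda}{Kw},\qquad\text{and}\qquad\frac1K\sum_bI_{b,j}\lesssim\frac{k\lambda^2}{Kww_j}\ \text{ if }j\le J\text{ and }\lambda\le c.\tag{13}$$

By (11), $\lambda\le\mathsf m/(k^2\Lambda^{C_*})$. By the definition of $\mathsf m$, each $j$ satisfies one of two alternatives:

- $\mathsf m\le kLH(\delta_j)$. This always holds if $j=J+1$ or $\delta_j^{-p}\ge k$, because $\mathsf m\le\operatorname{Est}(L)$.
- $j\le J$ and $\mathsf m\le\min\{k^2,\ k\sqrt{kLH(\delta_j)w_j}\}$.

Use the first bound in (13) for the first alternative, and the second bound for the second. Since $Kw\gtrsim L\Lambda^{-4m/p}$, a large enough $C_*$ gives
$$\frac1K\sum_bI_{b,j}\le H_j/\Lambda^2\quad\text{for all }j.\tag{14}$$

**Choosing the code.** Let $\mathcal Q$ be the space of functions on $\Sigma^k$ that are sums of functions of at most two letters. Its dimension is at most $(2wk)^2$. For $q\in\mathcal Q$, let $f\propto e^q$ be a probability density with respect to the uniform law. Factor it as $f=\prod_jf_j$, where $f_j$ is the conditional density of layer $j$ given the earlier layers.

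The next lemma is a layered form of soft covering (Wyner, 1975). As in Cuff (2016), a doubly exponential failure probability permits a very large union bound.

**Lemma 6.** Fix $C$. For small $h$, the $\mathcal C_j$ can be chosen so that, uniformly over $q\in\mathcal Q$ with $\|q\|_\infty\le h^{-C}$,
$$\mathbb E_{\mathbf c\sim\mathcal C}f(\mathbf c)\ge1-o(1)-\sum_j\mathbb P_{\mathbf c\sim f}(\log f_j>H_j/5).$$

*Proof.* First restrict $q$ to a sup-norm $h$-net of this ball, of size $\exp(h^{-O(1)})$. Put $\tilde f_j=\min\{f_j,e^{H_j/4}\}$. Let $G_j$ be the average of $\prod_{j'>j}\tilde f_{j'}$ over uniform layers $j+1,\dots,J+1$. It is a function of the first $j$ layers, with values in $[0,1]$. Let $\zeta_j=(J+1-j)h$.

Draw the members of each $\mathcal C_j$ independently and uniformly. For fixed $q$ and fixed earlier layers, consider $\tilde f_j\,(G_j-\zeta_j)_+$ as a function of layer $j$. By Hoeffding's inequality, its average over $\mathcal C_j$ falls more than $h$ below its uniform average with probability at most $\exp(-h^2e^{H_j/2})$. There are $\exp(h^{-O(1)})$ such functions, and $H_j\ge\Lambda^2$. So some choice of the $\mathcal C_j$ avoids all of these events.

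Define $\hat G_j$ like $G_j$, but averaging over the codes. We claim that $\hat G_j\ge G_j-\zeta_j$. This holds for $j=J+1$, where both sides equal 1. If it holds for $j$, then
$$\hat G_{j-1}\ge\mathbb E_{\mathcal C_j}\big[\tilde f_j(G_j-\zeta_j)_+\big]\ge\mathbb E_{\rm unif}\big[\tilde f_j(G_j-\zeta_j)\big]-h\ge G_{j-1}-\zeta_{j-1}.$$
At $j=0$ we obtain
$$\mathbb E_{\mathcal C}f\ge\hat G_0\ge1-\sum_j\mathbb P_f(\log f_j>H_j/4)-(J+1)h .$$
Passing from the net to a general $q$ changes $f$ and each $f_j$ by a factor between $e^{-2h}$ and $e^{2h}$. The lemma follows. ∎

**Conclusion.** Under $\mathbb P_0$, the posterior density $f$ of $\mathbf c^b$ given $Y_b$ is proportional to $e^q$, where
$$q=-\tfrac12\sum_\tau(y_\tau-F(\pi_\tau,r))^2$$
and the $y_\tau$ are the responses. As a function of $\mathbf c^b$, this lies in $\mathcal Q$ for every learner, including one that knows $\mathcal C$. Moreover $\mathbb E_0\|q\|_\infty\lesssim n\le h^{-O(1)}$, so Lemma 6 applies with probability $1-o(1)$.

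The likelihood ratio of $Y_b$ under $\mathbb P_b$ with respect to $\mathbb P_0$ is $\mathbb E_{\mathcal C}f$. Also $\mathbb E_0\log f_j(\mathbf c^b)\le I_{b,j}$, and the negative part of $\log f_j(\mathbf c^b)$ has mean at most 1. By Lemma 6 and Markov's inequality, the total variation distance between the two laws of $Y_b$ is
$$\mathbb E_0(1-\mathbb E_{\mathcal C}f)_+\le o(1)+\sum_j\frac{5(I_{b,j}+1)}{H_j}.$$
By (14), $H_j\ge\Lambda^2$ and $J\lesssim\Lambda$, the average of this bound over $b$ is $o(1)$. Hence
$$\frac1K\sum_b\mathbb P_b(\hat\pi\text{ lies in strip }b)\le\frac1K+o(1)\le\frac15 .$$

Under $\mathbb P_b$, the policy $\pi_{b,\mathbf c^b}\in\Pi$ has value $\rho$. By (10) and Hoeffding's inequality, all policies in the other strips have value at most $\rho/2$, except with probability $K|\mathcal C|e^{-k/8}=o(1)$. The average excess risk is therefore at least $\rho/4\asymp\epsilon$. ∎

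## Appendix D. Evaluation of the exponents

### D.1 Proof of Corollary 1

**Lower bound.** We make three choices in (2).

- Taking $\gamma=M=1$ and $L=W$ gives the exponent $(d+m)/\sigma$.
- If $\alpha\le1$, take $\gamma=M=1$ and $L=h^{-(1-\alpha)m}$. Every admissible $\delta$ has $\delta^{-p}\ge k$, so the minimum is $\operatorname{Est}(L)=k^2L$. This gives the second term. If $\alpha>1$, then $m\ge d$ and the second term is at most the first.
- Take $L=W$ and $\gamma h^{\sigma'}>\epsilon$. An admissible $\delta$ must satisfy $h\le\delta<h^{\bar\alpha}$. Either none exists, or each has $\delta^{-p}>k$. So the minimum is $\operatorname{Est}(W)$, and (6) gives $\Phi(\sigma')$.

**Upper bound.** Given a feasible triple, define $\delta\le1$ by $M(\delta/h)^m=L$.

*Case 1: $\delta\ge h^{\bar\alpha}$.* This $\delta$ is admissible, and
$$\gamma^2\operatorname{Loc}(L,\delta)\le\max\big\{k^2,\ h^{-d-m}\delta^{-p}\min\{1,\ h^{2\sigma}\delta^m/\epsilon^2\}\big\}.$$
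Here $k^2\le\epsilon^{-2d/\sigma}$. In logarithmic coordinates, the region $h^\sigma\ge\epsilon$, $h^{\bar\alpha}\le\delta\le1$ is a triangle. The second expression is log-linear on each side of the line $h^{2\sigma}\delta^m=\epsilon^2$. Its exponents at the four resulting vertices are
$$0,\qquad\frac{d+m}\sigma,\qquad\frac{D-\bar\alpha m}\sigma,\qquad\frac D{\sigma'}.$$
None exceeds the claimed value.

*Case 2: $\delta<h^{\bar\alpha}$.* Now
$$\gamma^2\operatorname{Est}(L)\le\gamma^{2-p}h^{-D}\min\{1,(\gamma h^{\sigma'}/\epsilon)^2\}.$$
Where $\gamma h^{\sigma'}\ge\epsilon$, apply (6). On the remaining region the bound is log-linear, and the only new vertices lie on $\gamma h^\sigma=\epsilon$. There it is at most $k^2Wh^{\bar\alpha m}\le\epsilon^{-(2d+(1-\bar\alpha)m)/\sigma}$. ∎

### D.2 Proof of Corollary 2

Fix $\epsilon<1$. The feasible set is compact, and the maximum of $\gamma^2\operatorname{Est}(L)$ over it is $\epsilon^{-e_{\rm pas}}$. Every maximizer has $L=W$, $M=1$ and $h<1$. At such a point,
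$$\operatorname{Loc}(W,\delta)=\max\big\{kW\delta^{-p},\ \min\{k^2,\ kW\sqrt{k\delta^{m-p}}\}\big\},\qquad h\le\delta\le1 .$$

Suppose that $d\ge p+\max\{p,m\}$ and $(p-2)\sigma\le d+m+p$. Then $\gamma=1$ gives a maximizer, and $\operatorname{Est}(W)=kWh^{-p}\le k^2$ there. Also $\sqrt{k\delta^{m-p}}\ge h^{-p}$ at $\delta=h$ and at $\delta=1$, and hence between them. So $\operatorname{Loc}(W,\delta)\ge\operatorname{Est}(W)$ for all admissible $\delta$, and $e_{\rm ad}=e_{\rm pas}$.

Otherwise, we claim that $\operatorname{Loc}(W,1)<\operatorname{Est}(W)$ at every maximizer. If $d<p+\max\{p,m\}$, then $d<\bar p+m$ or $d<2\bar p$. The claim then follows from $\operatorname{Est}(W)\ge kWh^{-\bar p}$. In the remaining case, $p<d$ and $(p-2)\sigma>D$. The unique maximizer then has $\gamma=h^\omega$ and $\operatorname{Est}(W)=k^2W$, which again proves the claim.

Near any maximizer, $\delta=h(L/M)^{1/m}$ is admissible and close to 1. Continuity and compactness give $\Psi(\epsilon)<\epsilon^{-e_{\rm pas}}$. ∎

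### D.3 Proof of Corollary 3

In (i), $p\ge d$ or $p\le2$, so $\Phi(\sigma)=D/\sigma$. Combine Theorem 1 with Theorem 3(a).

In (ii), first let $\alpha\le1$, and put $E=\max\{d+m,\ 2d+(1-\alpha)m\}$. The assumption on $\nu$ gives $2\sigma\le E$. Therefore
$$\Phi(\sigma')=\frac{2d+m}{\sigma+\alpha m/2}\le\frac{E+\alpha m}{\sigma+\alpha m/2}\le\frac E\sigma .$$
Theorem 2 and Corollary 1 give the upper bound, and Theorem 3(b) and (c) match it.

If $\alpha>1$ and $m\ge d$, then $\Pi^\alpha\in\mathcal P_d$. The upper bound for $\alpha=1$ applies with $E=d+m$, and Theorem 3(b) matches it. ∎
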